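# Almost sure consistency of the wavelet regression estimator: how heavy can negatively dependent errors be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear wavelet estimator with equispaced design and identically distributed errors. The scaling function is compactly supported and $C^1$, and the resolution $m$ is nondecreasing with $n2^{-m}\asymp n^{1/p}$, $p>1$. We ask which error laws admit *some* negatively dependent sequence that makes the estimator almost surely consistent. Under negative association a moment of order $p/2$ is necessary, and for symmetric laws it is sufficient. Under negative orthant dependence a moment of order $\min(p/2,p-1)$ is necessary. For $p<2$ we construct a suitable negatively orthant dependent sequence for every symmetric law with regularly varying tail of index $-q$, $q>p-1$, provided the scaling function is smooth enough in terms of $p$ and $q$. For $2^m\asymp n^{1/3}$ and symmetric stable errors, the critical index is thus $3/2$ under independence, $3/4$ under negative association and, if arbitrarily smooth scaling functions are allowed, $1/2$ under negative orthant dependence.

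*Mathematics Subject Classification.* 60E15, 60F15, 62G08.

*Key words and phrases.* Negative orthant dependence, negative association, wavelet estimator, almost sure consistency, heavy tails.

## 1. Introduction

We work with the fixed design regression model

$$Y_i=g(x_i)+\vartheta_i,\qquad 1\le i\le n. \tag{1.1}$$

The function $g$ on $[0,1]$ is unknown, the design points depend on $n$, and the errors are the first $n$ terms of one sequence. Antoniadis et al. [1] estimate $g$ by

$$\widehat g_n(x)=\sum_{i=1}^nY_i\int_{\Gamma_i}E_m(x,s)\,ds,\qquad E_m(x,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mx-k)\phi(2^ms-k), \tag{1.2}$$

where $\phi$ is a scaling function and the intervals $\Gamma_i\ni x_i$ partition $[0,1)$. Two kinds of dependence will be compared.

**Definition 1.1** (see [14]). A sequence $\{X_i\}$ is *negatively orthant dependent* (NOD) if, for every finite set $B$ and all real $t_i$,

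$$\mathrm P(X_i>t_i,\ i\in B)\le\prod_{i\in B}\mathrm P(X_i>t_i),\qquad \mathrm P(X_i\le t_i,\ i\in B)\le\prod_{i\in B}\mathrm P(X_i\le t_i).$$

It is *negatively associated* (NA) if any two bounded, coordinatewise nondecreasing functions of disjoint finite sets of its terms have nonpositive covariance.

Consistency of (1.2) has been obtained by Ding et al. [9] for extended negatively dependent errors, by Ding and Chen [8] for widely orthant dependent errors, and by He and Chen [13] for $m$-extended negatively dependent errors. Our starting point is the theorem of Ding [7]: under standard conditions on $g$, $\phi$ and the design, if $2^m=O(n^{1/3})$, then centered NOD errors with bounded moments of some order $t>3/2$ give almost sure consistency.

These conditions are sufficient for a whole class of sequences. Each class contains the independent sequences, so no such condition can be weaker than the one that independence requires. For ordinary averages nothing is lost in this way: Matuła [17] showed that the strong law needs a first moment for *every* identically distributed, pairwise negatively quadrant dependent sequence. For local averages, necessary moment conditions in the independent case go back to Chow [4] and Lai [16], and Bingham and Nili Sani [3] studied summability methods for NA sequences. We know of no necessary moment condition for (1.2) that applies to every NA or NOD sequence.

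This paper asks how heavy the errors can be when their dependence is as favorable as the class allows. The answer differs from the independent case, and it also separates NOD from NA when the estimator averages more than about $\sqrt n$ observations. A large error can be cancelled by an opposite neighbor, which leaves a residue proportional to the slope of the kernel. Under NA the other errors cannot remove this residue. Under NOD they can.

Pairs of opposite errors are the antithetic variates of Hammersley and Morton [12]. Beran and Feng [2] showed that antipersistent errors improve mean square rates of smoothers. Cancellation in unweighted sums with given marginals is studied by Wang and Wang [19], and its relation to NA and NOD by Koike et al. [15]. Our construction borrows the idea of suppressing low order moments by feedback from sigma-delta quantization [6], and its feedback rule is the gambler's doubling strategy. The use of truncated moments to choose thresholds is in the spirit of Erickson [10].

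Section 2 states the assumptions and results, Section 3 contains the lemmas, and Section 4 proves the theorems. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $a^\pm=\max(\pm a,0)$. All errors have the same law $F$, the variable $X$ has law $F$, and $G(t)=\mathrm P(|X|>t)$.

## 2. Assumptions and main results

The following assumptions are in force throughout.

(A1) $g$ is continuous on $[0,1]$.

(A2) $\phi$ is a real, compactly supported, orthonormal scaling function of class $C^\beta$, where $\beta\ge1$ is an integer.

(A3) $x_i=(i-\frac12)/n$ and $\Gamma_i=[(i-1)/n,i/n)$.

(A4) $m=m(n)$ is nondecreasing, and $n2^{-m}\asymp n^{1/p}$ for some $p>1$.

**Theorem 2.1.** *Let $\{\vartheta_i\}$ be NOD. If $\sup_n|\widehat g_n(x)|<\infty$ a.s. for one $x\in(0,1)$, then*

$$\mathrm E|X|^{\min(p/2,\;p-1)}<\infty .$$

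**Theorem 2.2.** (i) *Let $\{\vartheta_i\}$ be NA. If $\sup_n|\widehat g_n(x)|<\infty$ a.s. for one $x\in(0,1)$, then $\mathrm E|X|^{p/2}<\infty$.*

(ii) *Let $F$ be symmetric with $\mathrm E|X|^{p/2}<\infty$. Then there is an NA sequence with marginal law $F$ for which, almost surely, $\widehat g_n\to g$ uniformly on compact subsets of $(0,1)$.*

For $p\ge2$ these theorems give one necessary and sufficient condition on a symmetric law, valid for both classes. For $p<2$ the classes differ.

**Theorem 2.3.** *Let $1<p<2$ and $p-1<q<1$. Let $F$ be symmetric, with $G$ regularly varying of index $-q$. Suppose that*

$$\beta\ge2,\qquad \beta+1>\frac{p(1-q)}{q(1+q-p)} . \tag{2.1}$$

*Then there is an NOD sequence with marginal law $F$, depending only on $F$, $p$ and $\beta$, for which, almost surely, $\widehat g_n\to g$ uniformly on compact subsets of $(0,1)$.*

**Corollary 2.1.** *Let $2^m\asymp n^{1/3}$ and $x\in(0,1)$, and let $F$ be symmetric $q$-stable, $0<q<2$. Then $\widehat g_n(x)\to g(x)$ a.s. holds*

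(a) *for independent errors if and only if $q>3/2$;*

(b) *for some NA sequence if and only if $q>3/4$;*

(c) *for some NOD sequence and some $\phi$ satisfying* (A2) *if and only if $q>1/2$. When $q>1/\sqrt2$, every $\phi$ satisfying* (A2) *with $\beta=2$ can be used.*

**Remark 2.1.** The necessary conditions assume neither symmetry nor integrability. At $q=p/2$ the fraction in (2.1) equals $2$. Hence, for every $p<2$, every $C^2$ scaling function already separates NOD from NA.

**Remark 2.2.** For $p<2$ the order $p-1$ is sharp over the family (A2). For one fixed $\phi$ of finite smoothness, Theorems 2.1 and 2.3 leave a gap, which we do not close. The proofs of the three theorems also apply to $E_m(x,s)=2^mK(2^m(s-x))$, with $K$ compactly supported, infinitely differentiable and of integral one. For that single estimator the critical tail index is exactly $p-1$.

## 3. Some lemmas

**Lemma 3.1** ([14], [18]). (i) *Applying nondecreasing functions to all terms of an NOD family, or nonincreasing functions to all terms, gives an NOD family. Nonnegative NOD variables satisfy $\mathrm E\prod Z_k\le\prod \mathrm EZ_k$.*

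(ii) *NA implies NOD. Every pair $(V,-V)$ is NA, a union of independent NA families is NA, and nondecreasing functions of disjoint subsets of an NA family are NA.*

The next inequality is of Fuk–Nagaev type [11].

**Lemma 3.2.** *Let $Z_1,\dots,Z_r$ be NOD, with $0\le Z_k\le y$ and $\sum \mathrm EZ_k\le\nu$. Then $\mathrm P(\sum Z_k>z)\le(e\nu/z)^{z/y}$ for $z>0$.*

*Proof.* By convexity, $\mathrm Ee^{tZ_k}\le\exp\{(e^{ty}-1)\mathrm EZ_k/y\}$. Apply Lemma 3.1 and Markov's inequality with $e^{ty}=1+z/\nu$. □

**Lemma 3.3.** *Let $(U,V)$ be NOD, let $\mu$ be a median of $U$, and suppose $\mathrm P(|U-V|>\delta)\le\varepsilon\le1/4$. Then*

$$\mathrm P\big(\max(|U-\mu|,|V-\mu|)>3\delta\big)\le9\varepsilon .$$

*Proof.* We have $\mathrm P(V\le\mu+\delta)\ge1/4$, and NOD gives

$$\mathrm P(U>\mu+2\delta)\,\mathrm P(V\le\mu+\delta)\le \mathrm P(U>\mu+2\delta,\ V\le\mu+\delta)\le\varepsilon .$$

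Thus $\mathrm P(U>\mu+2\delta)\le4\varepsilon$, and likewise $\mathrm P(U<\mu-2\delta)\le4\varepsilon$. Add the probability that $|U-V|>\delta$. □

We turn to the weights. Put

$$w_{n,k}(x)=\int_{(k-1)/n}^{k/n}E_m(x,s)\,ds\quad(k\in\mathbb Z),\qquad e_n(x)=\sum_{k=1}^nw_{n,k}(x)\vartheta_k .$$

The kernel satisfies $E_0(y+1,v+1)=E_0(y,v)$ and $\int E_0(y,v)\,dv=1$; see [5]. Consider the functions $H(u)=\omega E_0(y,y+\omega u)$, with $y\in\mathbb R$ and $\omega$ in a fixed compact subset of $(0,\infty)$. They have integral one and vanish outside $[-A+1,A-1]$ for a constant $A$. Their derivatives of order at most $\beta$ are uniformly bounded and equicontinuous. For $L,n_0>0$, $y=2^mx$ and $\omega=2^mL/n_0$, a change of variable gives

$$w_{n,k}(x)=\int_{(n_0/n)(k-1-nx)/L}^{(n_0/n)(k-nx)/L}H(u)\,du . \tag{3.1}$$

**Lemma 3.4.** *Let $L=n^{1/p}$. Then $w_{n,k}(x)=L^{-1}W((k-nx)/L)$, where $W=W_{n,x}$ vanishes outside $[-A,A]$ and its derivatives of orders $0,\dots,\beta$ are bounded by $C$. Moreover, $\widehat g_n-g-e_n\to0$ uniformly on compact subsets of $(0,1)$.*

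*Proof.* Take $n_0=n$ in (3.1) and $W(u)=L\int_{u-1/L}^uH$. On a compact subset of $(0,1)$ and for large $n$, the weights with $1\le k\le n$ have sum one and bounded absolute sum. They vanish unless $|x_k-x|\le CL/n$. Now use (A1). □

Indices of errors will be called *sites*. As $n$ grows, the weights slide along the sites. The next lemma combines successive weights into a functional that vanishes at a chosen site and detects its neighbors.

**Lemma 3.5.** *Fix $x\in(0,1)$ and omit it from the notation. For each large $\ell$, with $L=2^{\ell/p}$, there are $\asymp L^{p-1}$ objects called segments of level $\ell$. A segment consists of intervals of sites $J\subset J'\subset I$ and a set of sample sizes $\mathcal N\subset[2^\ell,2^{\ell+1})$, all of cardinality $\asymp L$, and a function $\Delta$ on $I\times I$. The intervals $I$ of all segments are disjoint, and the following hold.*

(i) *For $n\in\mathcal N$, $e_n=\sum_{k\in I}w_{n,k}\vartheta_k$ and $|w_{n,k}|\le C_1/L$. For each $i\in J$ there is $n\in\mathcal N$ such that $|w_{n,i}|\ge c_1/L$ and $w_{n,k}=0$ for $k\notin J'$.*

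(ii) *$\Delta(i,i)=0$ and $|\Delta(i,k)-\Delta(j,k)|\le C|i-j|/L^2$ for $i,j,k\in I$. In particular, $|\Delta|\le C/L$.*

(iii) *$|\Delta(i,j)|\ge c|i-j|/L^2$ for $i,j\in J'$.*

(iv) *$|\sum_{k\in I}\Delta(i,k)\vartheta_k|\le C\max_{n\in\mathcal N}|e_n|$ for $i\in I$.*

*Proof.* By (A4), $m$ is constant on a subinterval of $[2^\ell,2^{\ell+1})$ of length at least $c2^\ell$. Choose $\asymp L^{p-1}$ integers $n_0$ in it, at distance more than $11AL/x$ from each other and from its ends. For each $n_0$, let $J,J',I$ consist of the sites within distance $AL$, $3AL$, $5AL$ of $n_0x$, respectively. Let $\mathcal N=\{n:|n-n_0|x\le4AL\}$. The intervals $I$ are disjoint, and $I\subset[1,n]$ for $n\in\mathcal N$ when $\ell$ is large.

For $n\in\mathcal N$ the function $H$ in (3.1) does not depend on $n$, and $n_0/n=1+o(1)$. Hence, uniformly as $\ell\to\infty$, with $u=(k-nx)/L$,

$$w_{n,k}=L^{-1}(H(u)+o(1)),\qquad w_{n,k+1}-w_{n,k}=L^{-2}(H'(u)+o(1)),$$

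and $w_{n,k}=0$ for $|u|\ge A$. Define

$$M_0(k)=\sum_{n\in\mathcal N}w_{n,k},\qquad M_1(k)=\sum_{n\in\mathcal N}\frac{n-n_0}{L}w_{n,k},$$

$$\Delta(i,k)=L^{-1}\big(M_0(i)M_1(k)-M_1(i)M_0(k)\big).$$

Both $M_0$ and $M_1$ are bounded and have increments $O(1/L)$. This gives (ii) and (iv).

For $k\in J'$, as $n$ runs through $\mathcal N$, the points $u$ form a grid of step $x/L$ across the support of $H$. Also $(n-n_0)/L=(v-u)/x$, where $v=(k-n_0x)/L$. Since $\int H'=0$ and $-\int uH'(u)\,du=\int H=1$, Riemann sums give

$$M_0(k)=x^{-1}+o(1),\quad L(M_0(k+1)-M_0(k))=o(1),\quad L(M_1(k+1)-M_1(k))=x^{-2}+o(1).$$

Thus $\Delta(i,k+1)-\Delta(i,k)=L^{-2}(x^{-3}+o(1))$ for $i,k\in J'$, which proves (iii). For $i\in J$, the estimate of $M_0(i)$ yields $n\in\mathcal N$ with $|w_{n,i}|\ge c_1/L$. For this $n$, $w_{n,k}\ne0$ implies $|k-i|<2AL$, so (i) follows. □

**Lemma 3.6.** *Let $q>0$, $\mathrm E|X|^q=\infty$ and $0<\lambda\le1$. Put $\psi(t)=\mathrm E[\min(1,|X|/t)^q]$, and for large $\ell$ choose $T_\ell$ with $2^\ell\psi(T_\ell)=\lambda$. Then $2^{-\ell}T_\ell^q\to\infty$ and $\Sigma_K:=\sum_{\ell\le K}2^\ell G(T_\ell)\to\infty$. For $0<\eta<1$,*

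$$\sum_{\ell\le K}2^\ell G(\eta T_\ell)\le2\eta^{-q}\Sigma_K+O(1).$$

*Proof.* The function $\psi$ is positive, continuous and nonincreasing, and it tends to zero. So $T_\ell$ exists and increases to infinity. Therefore

$$s_\ell:=\lambda2^{-\ell}T_\ell^q=\mathrm E[\min(T_\ell,|X|)^q]\uparrow\infty .$$

From $s_{\ell+1}-s_\ell\le T_{\ell+1}^qG(T_\ell)$ we get $(s_{\ell+1}-s_\ell)/s_{\ell+1}\le2^{\ell+1}G(T_\ell)/\lambda$. The left sides have infinite sum by the Abel–Dini theorem. Finally, let $j$ be the least integer with $2^j\ge\eta^{-q}$. Monotonicity of $s_\ell$ gives $T_{\ell-j}\le\eta T_\ell$, and a shift of the summation index proves the last claim. □

For the next lemma, let the errors be NOD with $\sup_n|e_n(x)|<\infty$ a.s. for a fixed $x\in(0,1)$. Let $q$ be either $\min(p/2,p-1)$ or $p/2$, and suppose that $\mathrm E|X|^q=\infty$. In a segment of level $\ell$ write $T=T_\ell$. We have $q\le p/2$, with equality if $q>1$. Lemma 3.6, with Jensen's inequality when $q>1$, gives

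$$T/L^2\to\infty,\qquad \zeta:=L\,\mathrm E\min(1,|X|/T)\le L\psi(T)^{\min(1,1/q)}\le L^{-\min(1,p-1)} . \tag{3.2}$$

Given $\eta\in(0,1)$ and numbers $\tau=\tau_\ell\in(0,\eta T)$, call a site $j\in I$ *crowded* if

$$\Big(\vartheta_j>\eta T\ \text{ and }\sum_{k\in I\setminus\{j\}}\vartheta_k^+>\tau\Big)\quad\text{or}\quad\Big(\vartheta_j<-\eta T\ \text{ and }\sum_{k\in I\setminus\{j\}}\vartheta_k^->\tau\Big).$$

The indicator that such a sum exceeds $\tau$ is at most $\sum_{k\ne j}\min(1,\vartheta_k^\pm/\tau)$. By Lemma 3.1,

$$\mathrm P(j\text{ is crowded})\le C\,G(\eta T)\,L\,\mathrm E\min(1,|X|/\tau). \tag{3.3}$$

**Lemma 3.7.** *In this setting there are $\eta,\varepsilon_0\in(0,1)$, not depending on $\lambda$ or $\tau$, with the following property. Suppose that sites are marked by a measurable rule such that every crowded site is marked and, at all large levels, each site is marked with probability at most $\varepsilon_0G(\eta T)$. Then, with probability at least $1/2$, infinitely many segments have no marked site and contain $i,j\in J'$ with*

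$$\vartheta_i>\eta T,\qquad\vartheta_j<-\eta T,\qquad\sum_{k\in I\setminus\{i\}}\vartheta_k^+\le\tau,\qquad\sum_{k\in I\setminus\{j\}}\vartheta_k^-\le\tau . \tag{3.4}$$

*Proof.* Put $c_0=c_1/(2C_1)$. Apply Lemma 3.2 separately to the truncated positive and negative parts. It shows that

$$\sum_{k\in I}\min(|\vartheta_k|,\eta T)\le c_0T \tag{3.5}$$

fails with probability at most $2(C\zeta)^{c_0/(2\eta)}$. By (3.2) we can fix $\eta$, independently of $\lambda$, so that these bounds are summable over all segments. Then (3.5) holds a.s. in all but finitely many segments.

Call a site $i\in J$ a *spike* if $|\vartheta_i|>T$. Let $Z_K$ and $B_K$ be the numbers of spikes and of marked sites in the segments of level at most $K$. By Lemma 3.6,

$$\mathrm EZ_K\ge c\Sigma_K-O(1)\to\infty,\qquad \mathrm EB_K\le C\varepsilon_0\eta^{-q}\Sigma_K+O(1).$$

Fix $\varepsilon_0$ so that $\mathrm EB_K\le \mathrm EZ_K/24$ for large $K$. Indicators of spikes of the same sign are nonpositively correlated, so $\operatorname{Var}Z_K\le2\mathrm EZ_K$. The inequalities of Chebyshev and Markov now give

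$$\liminf_{K\to\infty}\mathrm P(Z_K-3B_K\ge \mathrm EZ_K/4)\ge1/2 .$$

An unmarked spike is the only spike of its sign in its segment. A segment with $b\ge1$ marked sites therefore has at most $b+2\le3b$ spikes. Hence, with probability at least $1/2$, infinitely many segments have a spike and no marked site.

Take such a segment satisfying (3.5), with spike $i_0$. If $|\vartheta_k|\le\eta T$ for all other $k\in J'$, Lemma 3.5(i) gives an $n\in\mathcal N$ with

$$|e_n|\ge(c_1-C_1c_0)T/L=c_1T/(2L).$$

This is impossible at large levels, since $e_n$ is bounded. So $J'$ contains a second site with $|\vartheta_k|>\eta T$. Neither site is crowded and $\tau<\eta T$, so their signs are opposite and (3.4) holds. □

The last two lemmas prepare the construction. The first shows that two antithetic pairs may exchange partners according to their values without losing the NOD property.

**Lemma 3.8.** *Let $a,b$ be independent with symmetric law $F$. Let $S\subset\mathbb R^2$ be a Borel set invariant under interchange of coordinates. Put $(a',b')=(b,a)$ if $(a,b)\in S$, and $(a',b')=(a,b)$ otherwise. Then $(a,-a',b,-b')$ is NOD and has all marginals equal to $F$.*

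*Proof.* The pair $(a',b')$ has the law of $(a,b)$, which gives the marginals. The indicator of an orthant event is $f(a,b)h(a',b')$, where $f(a,b)=f_1(a)f_2(b)$ and $h(a,b)=h_1(a)h_2(b)$. Here $f_1,f_2$ indicate half-lines pointing in one direction, and $h_1,h_2$ indicate half-lines pointing in the other. By exchangeability, the probability of the event is

$$\mathrm E[f(a,b)h(a,b)]-\tfrac12\mathrm E\big[\mathbf 1_S(a,b)\,(f(a,b)-f(b,a))(h(a,b)-h(b,a))\big].$$

Half-lines with the same direction are nested, so neither difference changes sign on $\{a<b\}$. Their product is symmetric and hence does not change sign on $\mathbb R^2$. The probability therefore lies between its values for $S=\emptyset$ and $S=\mathbb R^2$. These are

$$\mathrm E[(f_1h_1)(X)]\,\mathrm E[(f_2h_2)(X)]\quad\text{and}\quad \mathrm E[(f_1h_2)(X)]\,\mathrm E[(f_2h_1)(X)].$$

Oppositely monotone functions of $X$ are nonpositively correlated, so both values are at most the product of the four marginal probabilities. □

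**Lemma 3.9.** *Let $F$ be symmetric, with $G$ regularly varying of index $-q$. Let $0<\gamma<q<1$ and $\beta\ge2$, and put $\gamma'=\gamma-3(q-\gamma)/\gamma$. For every large even $R$ there are an NOD vector $(\vartheta_1,\dots,\vartheta_R)$ with marginals $F$ and a random variable $Q\ge0$ such that*

$$\Big|\sum_{i=1}^R\vartheta_if(i/R)\Big|\le Q\|f'\|_\infty\quad\text{for all }f\in C^1[0,1],\qquad \mathrm EQ^\gamma\le CR^{1-\gamma}, \tag{3.6}$$

*and*

$$\mathrm P\Big(\max_{1\le l<\beta}\Big|\sum_{i=1}^R\vartheta_i(i/R)^l\Big|>CR\Big)\le R^{-\gamma'} . \tag{3.7}$$

*The constant $C$ does not depend on $R$.*

*Proof. Step 1: parameters.* Since $\gamma<1$, we can fix $\varepsilon\in(0,1)$ with

$$c_2:=1-\tfrac12(3\varepsilon)^\gamma-\tfrac12(2+3\varepsilon)^\gamma-\beta(2\varepsilon)^\gamma>0 .$$

Put $S(y)=\{(a,b):y\le|a-b|\le(1+\varepsilon)y\}$. For independent $a,b$ with law $F$, regular variation gives $y_*\ge1$ such that, for $y\ge y_*$,

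$$\mathrm P((a,b)\in S(y))\ge\big[G((1+\tfrac\varepsilon3)y)-G((1+\tfrac{2\varepsilon}3)y)\big]\,\mathrm P(|X|\le\tfrac{\varepsilon y}3)\ge y^{\gamma-2q}. \tag{3.8}$$

For $1\le l<\beta$ let $z_l=l/\beta$. Let $P_l$ be the polynomial of degree less than $\beta$ with $P_l(0)=0$ and $P_l'(z_h)=\mathbf 1_{\{l=h\}}$ for $1\le h<\beta$. These polynomials span $z,z^2,\dots,z^{\beta-1}$. Fix $\sigma\in(0,1/(2\beta))$ such that

$$|P_l'(z)-\mathbf 1_{\{l=h\}}|\le\varepsilon\qquad\text{whenever }|z-z_h|\le\sigma .$$

Let $N=\lfloor\sigma R/8\rfloor$ and $d=2N$, and let $i_h$ be the least odd integer not below $z_hR$. *Zone $h$* consists of the $2d$ sites starting at $i_h$. For large $R$ it lies in $[z_hR,(z_h+\sigma)R]$. Split it into the quadruples

$$(i,\ i+1,\ i+d,\ i+d+1),\qquad i=i_h+2t,\quad 0\le t<N .$$

*Step 2: construction.* First fill the sites outside the zones with independent adjacent pairs $(V,-V)$, where $V$ has law $F$. Then, in rounds $t=0,\dots,N-1$, fill quadruple $t$ of every zone as follows. Let $\mathcal F_t$ be generated by the values assigned before round $t$, and define, for $0\le t\le N$,

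$$r_l(t)=\frac Rd\sum_{i\text{ filled before round }t}\vartheta_iP_l(i/R),\qquad y_t=\max_l|r_l(t)|,\qquad\Phi_t=\sum_l|r_l(t)|^\gamma .$$

Let $h$ be the first index at which the maximum is attained. Each quadruple receives the vector of Lemma 3.8, built from fresh independent $a,b$. We take $S=S(y_t)$ in zone $h$ if $y_t\ge y_*$, and $S=\emptyset$ in all other cases. An *exchange* occurs if $(a,b)\in S$.

The pairs and quadruples are filled in a fixed order. Given the earlier ones, each is NOD with marginals $F$. Successive conditioning shows that the whole vector has the same two properties.

Writing $f_i=f(i/R)$, a quadruple contributes to $\sum\vartheta_if_i$ the amount

$$a(f_i-f_{i+1})+b(f_{i+d}-f_{i+d+1})+\mathbf 1_S(a,b)\,(b-a)(f_{i+d+1}-f_{i+1}). \tag{3.9}$$

So the first inequality in (3.6) holds with

$$Q=R^{-1}\sum_{i\text{ odd}}|\vartheta_i|+\sum_{\text{exchanges}}|a-b| .$$

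*Step 3: drift.* We use $|u+v|^\gamma\le|u|^\gamma+|v|^\gamma$, $\mathrm E|X|^\gamma<\infty$ and $d\asymp R$. An initial pair changes each $r_l$ by $O(|V|/R)$, so $\mathrm E\Phi_0\le CR^{1-\gamma}$.

In round $t$, first add the last term of (3.9). If an exchange occurs, this adds $(b-a)\theta_l$ to $r_l$, where $\theta_l$ is $\mathcal F_t$-measurable and $|\theta_l-\mathbf 1_{\{l=h\}}|\le\varepsilon$. Given $\mathcal F_t$ and the exchange, the sign of $b-a$ is fair. For one sign the new $|r_h|$ is at most $3\varepsilon y_t$, and for the other it is at most $(2+3\varepsilon)y_t$. Every other coordinate moves by at most $2\varepsilon y_t$. The conditional mean change of $\Phi$ is thus at most $-c_2y_t^\gamma$.

Adding the first two terms of (3.9) for all zones raises $\Phi$ by at most $CR^{-\gamma}$ in conditional mean given $\mathcal F_t$. If $\pi_t$ denotes the probability of an exchange given $\mathcal F_t$, then

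$$\mathrm E(\Phi_{t+1}\mid\mathcal F_t)\le\Phi_t+CR^{-\gamma}-c_2y_t^\gamma\pi_t . \tag{3.10}$$

Summation gives $\sum_{t<N}\mathrm E(y_t^\gamma\pi_t)\le CR^{1-\gamma}$. An exchange in round $t$ has $|a-b|\le2y_t$, so $\mathrm EQ^\gamma\le CR^{1-\gamma}$.

*Step 4: the final state.* Put

$$D=c_2R^{-2(q-\gamma)/\gamma},\qquad u_t=D(N-t+R^\gamma).$$

For large $R$ we have $u_t\le R$. Suppose that $t<N$ and $\Phi_t\le u_t$. If $y_t\ge y_*$, then $y_t\le R^{1/\gamma}$ and (3.8) give $c_2y_t^\gamma\pi_t\ge D\ge D\Phi_t/u_t$. If $y_t<y_*$, then $D\Phi_t/u_t\le CR^{-\gamma}$. In both cases (3.10) yields

$$\mathrm E\Big(\frac{\Phi_{t+1}}{u_{t+1}}\Bigm|\mathcal F_t\Big)-\frac{\Phi_t}{u_t}\le\frac{CR^{-\gamma}-c_2y_t^\gamma\pi_t+D\Phi_t/u_t}{u_{t+1}}\le\frac{CR^{-\gamma}}{u_{t+1}} .$$

Stop $\Phi_t/u_t$ when it first exceeds one. Markov's inequality gives, for large $R$,

$$\mathrm P(\Phi_t>u_t\text{ for some }t\le N)\le\frac{\mathrm E\Phi_0}{u_0}+CR^{-\gamma}\sum_{t=1}^N\frac1{u_t}\le\frac{CR^{-\gamma}\log R}{D}\le R^{-\gamma'} .$$

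Outside this event $\Phi_N\le R^\gamma$, and hence $|\sum_i\vartheta_iP_l(i/R)|\le R$ for all $l$. Expressing the monomials through the $P_l$ proves (3.7). □

## 4. Proofs of the main results

By Lemma 3.4 it suffices to study $e_n$. In the two necessity proofs, the constants $c,C$ do not depend on $\eta$, $\kappa$ or $\lambda$.

*Proof of Theorem 2.1.* Let $q=\min(p/2,p-1)$ and suppose that $\mathrm E|X|^q=\infty$. Take $\eta,\varepsilon_0$ from Lemma 3.7, put $\tau=\kappa T/L$ with $0<\kappa<\eta$, and mark exactly the crowded sites. If (3.4) holds, Lemma 3.5(ii) and (iii) give

$$\Big|\sum_{k\in I}\Delta(i,k)\vartheta_k\Big|\ge|\Delta(i,j)\vartheta_j|-\frac{C\tau}{L}\ge(c\eta-C\kappa)\frac{T}{L^2} . \tag{4.1}$$

Fix $\kappa$ so that the last coefficient is positive.

We now bound the probability of a mark. If $p\le2$, then $q=p-1\le1$, and $\min(1,Lz)\le L^q\min(1,z)^q$ for $z\ge0$. Hence

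$$L\,\mathrm E\min(1,L|X|/T)\le L^p\psi(T)=\lambda .$$

If $p>2$, Jensen's inequality bounds the same quantity by $L^2\psi(T)^{2/p}=\lambda^{2/p}$. By (3.3), a site is marked with probability at most $C\kappa^{-1}\lambda^{\min(1,2/p)}G(\eta T)$.

For small $\lambda$, Lemma 3.7 therefore applies. With probability at least $1/2$, (4.1) holds in infinitely many segments. By Lemma 3.5(iv) and (3.2), $e_n$ is then unbounded, a contradiction. □

*Proof of Theorem 2.2.* (i) Theorem 2.1 covers $p\ge2$. Let $p<2$ and $q=p/2$, and suppose that $\mathrm E|X|^q=\infty$. Take $\lambda=1$ and $\eta$ from Lemma 3.7. For a fixed $\kappa\in(0,\eta)$, to be chosen below, put

$$\tau=\kappa T,\qquad\delta=\tau/L^2,\qquad\widetilde\vartheta_k=\max(-\tau,\min(\vartheta_k,\tau)),$$

$$\Lambda_\pm(j)=\sum_{k\in I}\Delta(j,k)^\pm\,\widetilde\vartheta_k\qquad(j\in I).$$

The variables $\Lambda_+(j)$ and $\Lambda_-(j)$ are nondecreasing functions of disjoint sets of errors, and neither involves $\vartheta_j$. Let $\mu(j)$ be a median of $\Lambda_+(j)$.

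By (3.2), the event $\{\sum_{k\in I}|\vartheta_k|\le\tau\}$ has probability at least $1-C\zeta/\kappa\to1$. On this event Lemma 3.5(iv) gives $|\Lambda_+(j)-\Lambda_-(j)|\le C\sup_n|e_n|$. Since $\delta\to\infty$, Lemmas 3.1 and 3.3 imply that, uniformly over the segments of level $\ell$ and $j\in I$,

$$\mathrm P\big(\max_\pm|\Lambda_\pm(j)-\mu(j)|>3\delta\big)\to0\qquad(\ell\to\infty). \tag{4.2}$$

Whenever $\sum_{k\in I}|\widetilde\vartheta_k|\le4\tau$, Lemma 3.5(ii) gives

$$|\Lambda_\pm(i)-\Lambda_\pm(j)|\le C\delta|i-j| . \tag{4.3}$$

At large levels there is positive probability that (4.3) holds and that $\Lambda_+(i)$ and $\Lambda_+(j)$ are both within $3\delta$ of their medians. The medians are deterministic, so

$$|\mu(i)-\mu(j)|\le C\delta|i-j|\qquad(i,j\in I). \tag{4.4}$$

Mark a site $j$ if it is crowded, or if

$$\vartheta_j>\eta T\ \text{ and }\ \max_\pm\Lambda_\pm(j)>\mu(j)+3\delta,$$

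or if

$$\vartheta_j<-\eta T\ \text{ and }\ \min_\pm\Lambda_\pm(j)<\mu(j)-3\delta .$$

By NA and (4.2), the two displayed events have probability $o(1)G(\eta T)$. By (3.2) and (3.3), so does crowding. Thus Lemma 3.7 applies.

Consider a segment of large level with no marked site in which (3.4) holds. Then $\sum_{k\in I}|\widetilde\vartheta_k|\le4\tau$, and $\widetilde\vartheta_k=\vartheta_k$ for $k\ne i,j$. Since $i$ is unmarked, $\Lambda_\pm(i)\le\mu(i)+3\delta$. Since $j$ is unmarked, (4.3) and (4.4) give $\Lambda_\pm(i)\ge\mu(i)-C\delta|i-j|$. Consequently $|\Lambda_+(i)-\Lambda_-(i)|\le C\delta|i-j|$, and

$$\begin{aligned}\Big|\sum_{k\in I}\Delta(i,k)\vartheta_k\Big|&=\big|\Lambda_+(i)-\Lambda_-(i)+\Delta(i,j)(\vartheta_j+\tau)\big|\\&\ge\big(c(\eta-\kappa)-C\kappa\big)\frac{T|i-j|}{L^2} .\end{aligned}$$

Choose $\kappa$ so that the coefficient is positive. Lemma 3.5(iv) and (3.2) again show that $e_n$ is unbounded with probability at least $1/2$, a contradiction.

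(ii) Let $V_k$ be independent with law $F$, and put $\vartheta_{2k-1}=V_k$, $\vartheta_{2k}=-V_k$. This sequence is NA by Lemma 3.1. Let $L=n^{1/p}$. For $x$ in a compact subset of $(0,1)$ and large $n$, Lemma 3.4 gives

$$|e_n(x)|\le CL^{-2}\max_B\sum_{k\in B}|V_k| ,$$

where $B$ runs over the at most $n$ intervals of $\lceil CL\rceil$ integers in $[1,n]$. The moment assumption gives $\mathrm E\min(|X|,L^2)\le CL^{2-\min(p,2)}$. For $\varepsilon,\eta\in(0,1)$, Lemma 3.2 yields

$$\mathrm P\Big(\max_B\sum_{k\in B}\min(|V_k|,\eta L^2)>\varepsilon L^2\Big)\le n\big(C\varepsilon^{-1}L^{1-\min(p,2)}\big)^{\varepsilon/\eta} .$$

Given $\varepsilon$, this is summable in $n$ for small $\eta$. The moment assumption also gives $V_k=o(k^{2/p})$ a.s., so eventually no $V_k$ with $k\le n$ is affected by the truncation. Hence $\limsup_n\sup_x|e_n(x)|\le C\varepsilon$ a.s. Let $\varepsilon\downarrow0$ along a sequence, and exhaust $(0,1)$ by countably many compact sets. □

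*Proof of Theorem 2.3.* By (2.1) and $q>p-1$, we can take $\rho$ slightly above $1/(1+q)$, and then $\gamma$ slightly below $q$, so that

$$\rho(1+\gamma')>1,\qquad\rho<\frac1p,\qquad(\beta+1)\Big(\frac1p-\rho\Big)>\frac1\gamma-2\rho . \tag{4.5}$$

Let $t_1$ be a large even integer, and put $R_j=2\lceil t_j^\rho\rceil$ and $t_{j+1}=t_j+R_j$. Fill the first $t_1$ sites with independent antithetic pairs. Independently fill each *cell* $\{t_j+1,\dots,t_{j+1}\}$ with the vector of Lemma 3.9, and let $Q_j$ be the corresponding variable. The resulting sequence is NOD with marginal law $F$.

There are $O(2^{\ell(1-\rho)})$ cells with $2^\ell\le t_j<2^{\ell+1}$. By (3.7), the first condition in (4.5) and the Borel–Cantelli lemma, almost surely all but finitely many cells satisfy

$$\max_{1\le l<\beta}\Big|\sum_{i=1}^{R_j}\vartheta_{t_j+i}(i/R_j)^l\Big|\le CR_j . \tag{4.6}$$

By (3.6), the sum of $\mathrm EQ_j^\gamma$ over the same range of $j$ is $O(2^{\ell(1-\rho\gamma)})$. Markov's inequality, the Borel–Cantelli lemma and $(\sum Q_j)^\gamma\le\sum Q_j^\gamma$ show that, almost surely for all large $\ell$,

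$$\sum_{2^\ell\le t_j<2^{\ell+1}}Q_j\le\ell^{2/\gamma}\,2^{\ell(1/\gamma-\rho)} . \tag{4.7}$$

Let $x$ range over a compact subset of $(0,1)$, and put $L=n^{1/p}$ and $R=n^\rho$. For large $n$, the support of $w_{n,\cdot}(x)$ meets at most $CL/R$ cells. They lie in $[cn,n]$ and have lengths $R_j\asymp R$. By Lemma 3.4, cell $j$ contributes to $e_n(x)$ the amount

$$L^{-1}\sum_{i=1}^{R_j}\vartheta_{t_j+i}f(i/R_j),\qquad f(z)=W\big((t_j+R_jz-nx)/L\big).$$

Expand $f$ at zero up to degree $\beta-1$. The constant term contributes nothing, by (3.6). The other coefficients are $O(R/L)$, and the derivative of the remainder is $O((R/L)^\beta)$ on $[0,1]$. By (4.6) and (3.6), the contribution of the cell is at most

$$CL^{-1}\big(R^2/L+(R/L)^\beta Q_j\big)$$

in absolute value. Summing over the cells and using (4.7), we obtain

$$\sup_x|e_n(x)|\le Cn^{\rho-1/p}+C(\log n)^{2/\gamma}\,n^{1/\gamma-2\rho-(\beta+1)(1/p-\rho)} .$$

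Both terms tend to zero by (4.5). □

*Proof of Corollary 2.1.* Here $p=3/2$ and $G(t)\sim ct^{-q}$, so $\mathrm E|X|^r<\infty$ exactly when $r<q$, for $r>0$. Part (b) is Theorem 2.2. Part (c) follows from Theorems 2.1–2.3, because compactly supported scaling functions of every finite smoothness exist [5]. For $\beta=2$, condition (2.1) reduces to $2q^2>1$.

In (a), sufficiency follows from the theorem of Ding quoted in Section 1 ([7, Theorem 2.1]), applied with $g=0$. For necessity, let $q\le3/2$ and use the segments of Lemma 3.5. Let $i$ be the first site of $J$ with $|\vartheta_i|>L$, if there is one, and choose $n$ for it by Lemma 3.5(i). Reversing the sign of $\vartheta_i$ preserves the joint law and the choice of $i$. At least one of the two signs gives $|e_n|\ge c_1$. Therefore

$$\mathrm P\big(\max_{n\in\mathcal N}|e_n|\ge c_1\big)\ge c\min(1,LG(L)).$$

These events are independent for different segments. Their probabilities have infinite sum, because level $\ell$ has $\asymp L^{1/2}$ segments and $G(L)\ge cL^{-3/2}$. By the Borel–Cantelli lemma, almost surely $e_n$ does not tend to zero. □
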